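# Comparing Sources of Side Information in Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Side information can shrink conformal prediction sets, and conditional entropy has been proposed as the explanation. We ask when one source of side information is better than another whatever the prediction task, and how well entropy detects this. We prove that a source gives optimal sets no larger than those of another, in every task, exactly when it is at least as good at testing each label against each mixture of the other labels. In that case it can emulate any procedure built on the other source, with the same finite-sample coverage and no greater probability of including any wrong label. The resulting order on channels is weaker than degradation and, from four labels on, incomparable with the less noisy order. We then determine what entropy comparisons guarantee about set size, with the optimal constant for the less noisy order and the optimal exponent for the more capable order. For Gaussian sources, we show that the new order is the Lang–Schroeder–Sturm curvature inequality applied to the gains in squared distance between class means. Moving class means apart never raises the entropy, yet it can enlarge the optimal sets by an unbounded factor.

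## 1 Introduction

Conformal prediction (CP) [3] returns a set of labels that contains the true one with probability at least $1-\alpha$. Methods are compared by their *inefficiency*, the expected size of this set. Correia, Massoli, Louizos and Behboodi [1] identified CP with variable-size list decoding and used set sizes to bound the conditional entropy. They also brought side information $Z$ into CP, reasoning that sets should shrink because $H(Y|X,Z)\le H(Y|X)$. Zhang and Bates [2] have since proved a data processing inequality for set size, and observed that mutual information can misrank two features on a given task.

Suppose that two sources of side information are on offer, for instance two annotators. One must be chosen before the inputs, the class frequencies and the model are known. *When is one source the better choice for CP in every task?* Data processing gives a sufficient condition, namely that the other source is a noisy copy of it. The reasoning of [1] suggests a more generous one, namely that it leaves less entropy in every task. We show that the first condition is not necessary and the second is not sufficient. We find the exact condition, which we call the *conformal order*, and show that it is equivalent to a finite-sample emulation property for arbitrary black-box procedures.

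We also measure how far entropy falls short. Take a task with $K$ labels in which a source $V$ has optimal inefficiency $L$ at error rate $\alpha$, and let $\alpha<\beta\le 1/2$.

| Relation of $W$ to $V$ | Inefficiency guaranteed for $W$ at error rate $\beta$ | Proved optimal |
|---|---|---|
| more capable | $\frac{15}{\beta}\,L\,(K/L)^{\alpha/\beta}$ | the exponent |
| less noisy | $\frac{\beta(1-\beta)}{(1-\alpha)(\beta-\alpha)}\,L$ | the constant |
| more capable, both Gaussian | $\frac{1}{4(\beta-\alpha)}\,L$ | the constant |

Section 2 sets up the problem. Section 3 characterizes the conformal order, Section 4 treats the entropy orders, and Section 5 solves the Gaussian case. Related work and examples follow in Sections 6 and 7, and Section 8 concludes. Proofs are in Appendices B to D.

## 2 Background

The label set is $\mathcal Y=\{1,\dots,K\}$, and logarithms are natural. A *source* $W=(W_y)_{y\in\mathcal Y}$ is a family of probability laws on a standard Borel space. We identify these laws with their densities under a dominating measure. For $u\in\mathbb R^K$ we write $uW=\sum_y u_yW_y$ and $|u|=\sum_y|u_y|$. A *test* is a measurable function $\psi$ with values in $[0,1]$, and $W_y[\psi]$ is its mean under $W_y$.

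### 2.1 Conformal Prediction with Side Information

A *task* is a law $P$ of an input and a label $(X,Y)$. The source attaches to each data point its own draw $Z\sim W_Y$, independent of everything else given $Y$. The superclass annotations in the experiments of [1] are of this kind. For $\alpha\in(0,1)$, the *optimal inefficiency* is
$$L_\alpha(P,W)=\min\big\{\mathbb E|\mathcal C(X,Z)|:\ \mathbb P(Y\notin\mathcal C(X,Z))\le\alpha\big\},$$
where the set predictor $\mathcal C$ may be randomized. By the Neyman–Pearson lemma, the minimum is attained by thresholding the posterior $p_y=\mathbb P(Y=y|X,Z)$ and randomizing at ties, with error exactly $\alpha$ [4]. This is the population version of threshold CP with the Bayes update of [1] and a correct model. Note that $1-\alpha\le L_\alpha\le K$.

To cover practical methods, we define a *procedure* as any measurable randomized map from $n\ge0$ labelled points $(x_i,y_i,z_i)$ and a test pair $(x,z)$ to a subset of $\mathcal Y$. Split and full CP are procedures, whatever the model, score and training algorithm.

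### 2.2 Sources as Channels

A source is a channel with input $Y$, and there are three standard ways to compare channels [5, 6]. Let $Z$ and $Z'$ be the outputs of $W$ and $V$.

- $V$ is a *degradation* of $W$ if one Markov kernel maps every $W_y$ to $V_y$.
- $W$ is *less noisy* than $V$ if $I(U;Z)\ge I(U;Z')$ for every Markov chain $U-Y-(Z,Z')$.
- $W$ is *more capable* than $V$ if $H(Y|Z)\le H(Y|Z')$ for every law of $Y$. Equivalently, $H(Y|X,Z)\le H(Y|X,Z')$ in every task.

Each relation implies the next. We use the following known results.

**Theorem 2.1.**

1. [7, Theorem 1] $W$ is less noisy than $V$ if and only if $\chi^2(pW\|qW)\ge\chi^2(pV\|qV)$ for all probability vectors $p,q$.
2. [8; see also 7, Section I-B] For finite alphabets, if $W$ is less noisy than $V$, then the same holds for their $n$-fold memoryless extensions.
3. [5] A pair of laws $(A',B')$ is a degradation of $(A,B)$ if and only if $\|A-tB\|_1\ge\|A'-tB'\|_1$ for all $t\ge0$.

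## 3 Channel Comparison Applied to Conformal Prediction

We write $W\succeq V$ if $L_\alpha(P,W)\le L_\alpha(P,V)$ for every task $P$ and every $\alpha\in(0,1)$. This is the *conformal order*. For a label $y$ and nonnegative weights $a=(a_j)_{j\ne y}$, let
$$M^W_y(a)=\int\min\Big(W_y,\ \sum_{j\ne y}a_jW_j\Big).$$
This is the least weighted error in testing $y$ against a mixture of the other labels.

**Theorem 3.1 (Emulation).** The following are equivalent.

**(a)** $W\succeq V$.

**(b)** $M^W_y(a)\le M^V_y(a)$ for all $y$ and all $a\ge0$.

**(c)** For every procedure $\mathcal C_V$ using $V$, there is a procedure $\mathcal C_W$ using $W$ with the following property. Conditionally on any values of $(X_i,Y_i)_{i\le n}$, any test input and any true test label $y$,
$$\mathbb P(y\in\mathcal C_W)=\mathbb P(y\in\mathcal C_V),\qquad \mathbb P(j\in\mathcal C_W)\le\mathbb P(j\in\mathcal C_V)\quad\text{for all }j\ne y.$$

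If the laws $W_y$ are mutually absolutely continuous, these are also equivalent to:

**(d)** For some $\alpha_0>0$, we have $L_\alpha(P,W)\le L_\alpha(P,V)$ for all $\alpha\le\alpha_0$ and all tasks with constant $X$.

Statement (a) concerns only the average size of oracle predictors. Statement (c) holds label by label, for any model, and assumes nothing about the law of the inputs and labels. It transfers marginal, class-conditional and input-conditional coverage exactly. Statement (d) shows that, for sources that never rule out a label, high coverage levels already determine the order.

The emulator needs $W$ and $V$ but not the task. With finite outputs, its third step is a linear program.

> **Algorithm 1 (Emulating $\mathcal C_V$ from an observation $z$ of $W$).**
>
> 1. For each labelled point, draw new side information $z_i'\sim V_{y_i}$.
> 2. For each candidate label $k$, let $\varphi_k(z')$ be the probability that $\mathcal C_V$, run on these points, includes $k$ at the test pair $(x,z')$.
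> 3. Find a test $\psi_k$ with $W_k[\psi_k]=V_k[\varphi_k]$ and $W_j[\psi_k]\le V_j[\varphi_k]$ for all $j\ne k$.
> 4. Include each $k$ with probability $\psi_k(z)$.

Each candidate label is handled separately, so the algorithm never has to simulate the output of $V$ at the test point. This is why degradation is not needed.

**Corollary 3.2 (Position of the Order).** Degradation implies the conformal order, which implies the more capable order. For $K=2$ the conformal order equals degradation. For $K=3$ it implies the less noisy order. For $K\ge4$, neither of the conformal and less noisy orders implies the other.

## 4 What Entropy Guarantees

By Corollary 3.2, lower entropy in every task is necessary for smaller sets in every task. We now ask how close it is to being sufficient. Fix $0<\alpha<\beta\le1/2$, take any task $P$, and write $L=L_\alpha(P,V)$.

The direct approach bounds the entropy by the simple Fano bound of [1] and converts it back into a set size by Markov's inequality. This gives a bound of order $L^{(1-\alpha)/\beta}K^{\alpha/\beta}$, with a very large power of $L$. We remove that power by applying the entropy comparison to a different task, in which the label comes with a random list of decoys.

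**Theorem 4.1 (More Capable Bound).** If $W$ is more capable than $V$, then
$$L_\beta(P,W)\le\frac{15}{\beta}\,L\,\Big(\frac KL\Big)^{\alpha/\beta}.$$
The exponent cannot be lowered, even if $15/\beta$ is replaced by any other constant depending on $\alpha$ and $\beta$.

Thus the term $\alpha\log K$ in Fano's inequality reflects a real polynomial loss, even when the entropies are ordered in every task. The dependence on $K$ disappears if $W$ also carries more information about every noisy attribute of the label.

**Theorem 4.2 (Less Noisy Bound).** If $W$ is less noisy than $V$, then
$$L_\beta(P,W)\le\frac{\beta(1-\beta)}{(1-\alpha)(\beta-\alpha)}\,L.$$
For every $\alpha$ and $\beta$, no smaller constant is valid for all $K$. Moreover, every procedure using $V$ can be emulated with $W$ so that the miscoverage and each wrong-label inclusion probability at most double, conditionally as in Theorem 3.1(c).

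For example, a less noisy source needs sets at most $1.98$ times as large if coverage is relaxed from 99% to 98%. Letting $\beta\downarrow\alpha$ in the optimality statement shows that at equal coverage the ratio is unbounded.

## 5 Gaussian Side Information

Let $W_y=N(\mu_y,I)$ and $V_y=N(\nu_y,I)$, possibly in different dimensions. Whitening reduces any shared nonsingular covariance to this case. Define the gains in squared distance
$$D_{jk}=\|\mu_j-\mu_k\|^2-\|\nu_j-\nu_k\|^2.$$
The source $W$ is more capable than $V$ exactly when all $D_{jk}\ge0$. Sufficiency is the entropic Kneser–Poulsen theorem of Aishwarya and Li [9], and necessity follows from priors on two labels. CP requires more.

**Theorem 5.1 (Gaussian Criterion).** $W\succeq V$ if and only if, for every label $y$ and every probability vector $q$,
$$\Big\|\mu_y-\sum_jq_j\mu_j\Big\|\ \ge\ \Big\|\nu_y-\sum_jq_j\nu_j\Big\|.\tag{1}$$

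Expanding the squares turns (1) into
$$\sum_{j,k}q_jq_kD_{jk}\le2\sum_jq_jD_{yj}.$$
This is the Lang–Schroeder–Sturm inequality for the distance $\sqrt D$, which holds in Alexandrov spaces of nonnegative curvature [10, 11]. In particular, adding the squared geodesic distances between points on a sphere never hurts. When $K\ge3$, separating two classes while fixing all other distances always hurts in some task. By Theorem 3.1(d), this happens at arbitrarily high coverage. The possible harm can be determined exactly.

**Theorem 5.2 (Gaussian Bound).** Let $0<\alpha<\beta\le1/2$. If all $D_{jk}\ge0$, then in every task
$$L_\beta(P,W)\le\frac{L_\alpha(P,V)}{4(\beta-\alpha)}.$$
No smaller constant is valid for all $K$. Consequently, for each $\alpha<1/2$, the ratio $L_\alpha(P,W)/L_\alpha(P,V)$ is unbounded over such sources and tasks.

The entropy order can be checked by inspecting $K^2$ numbers. Unless P = NP, the conformal order has no efficient test.

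**Corollary 5.3.** Deciding whether $W\succeq V$ is coNP-hard for Gaussian sources specified by rational Gram matrices of their means.

## 6 Related Work

Our question comes from the treatment of side information in [1]. The closest later work is that of Zhang and Bates [2]. They study the Lagrangian of the set-size problem, show that it integrates to Shannon information, and prove data processing inequalities up to model and calibration errors. The two implications in the first sentence of Corollary 3.2 are essentially theirs. We go beyond that work with a necessary and sufficient condition, an emulation with no model or calibration error, and optimal bounds on how badly entropy can misrank sources.

Theorem 3.1 is modelled on Blackwell's theorem [5] and uses the standard separation argument of that theory. Other restricted comparisons include Lehmann's for monotone problems [12] and the linear Blackwell order for binary actions [5, 13]. The latter requires $\|bW\|_1\ge\|bV\|_1$ for all $b\in\mathbb R^K$, whereas (b) requires it only for $b$ with one positive entry. Viewing set size as a sum of false inclusion probabilities goes back to Pratt [14].

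In coding theory, Kougang-Yombi and Hązła [15] derive list-decoding bounds for transitive linear codes from a quantitative more capable comparison. Theorems 4.1 and 4.2 hold for arbitrary channels and priors and are not asymptotic. Their proofs borrow Wyner's bound on the logarithm of the rank [16], the idea of a randomized likelihood decoder [17], and Han's inequality [18].

Section 5 uses the Gaussian interpolation of Slepian and Kahane [19, 20]. Condition (1) is a copositivity condition, and such conditions appear in Müller's comparison of normal vectors [21]. We are not aware of an earlier link between curvature inequalities and prediction sets.

## 7 Examples

### 7.1 A Decoy Against a Superclass

Split the labels into two superclasses of size $m\ge2$. Let $V$ report the superclass, with error probability $1/(m+1)$. Let $W$ report an unordered pair, consisting of $Y$ and a uniform decoy from the other superclass.

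Given a candidate $k$ and a test $\varphi$ for $V$, take $\psi(z)=V_k[\varphi]\,\mathbf 1\{k\in z\}$. Then $W_k[\psi]=V_k[\varphi]$. For $j\neq k$ in the same superclass, $W_j[\psi]=0$. For $j$ in the other superclass, $W_j[\psi]=V_k[\varphi]/m\le V_j[\varphi]$. So Algorithm 1 succeeds and $W\succeq V$.

Under the uniform prior, however, the output of $W$ is independent of the superclass, which $V$ reveals almost perfectly when $m$ is large. Hence $W$ is not less noisy than $V$, and $V$ is not a degradation of $W$.

### 7.2 Four Gaussian Classes

Place $\mu_1,\dots,\mu_4$ in order at the vertices of a square inscribed in the unit circle. Take $\nu=(0,s,0,s)$ on the line, with $s>0$. Then $W$ is more capable than $V$ exactly when $s\le\sqrt2$.

Projecting onto $\mu_1$ gives $\|\mu_1-\sum_j q_j\mu_j\|\ge q_2+q_4$, with equality at $q_2=q_4=1/2$. The right side of (1) is $s(q_2+q_4)$. By symmetry, $W\succeq V$ exactly when $s\le1$. This holds although no affine map sends the means $\mu_y$ to the means $\nu_y$.

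## 8 Conclusion

A source of side information is uniformly better for CP exactly when it is better at testing single labels against mixtures. Any procedure can then be moved to that source without loss. Entropy comparisons give only approximate guarantees, and we determined their optimal constants or exponents. For Gaussian sources, the entropy order depends on distances between class means, while the conformal order depends on distances from each mean to averages of the others. Extending the order to continuous labels is a natural next step.

## A Limitations and Other Remarks

**Limitations.** The emulator assumes that both sources are known. Its sets are randomized and need not be nested across coverage levels. It does not preserve guarantees that condition on the side information itself. Our lower bounds are worst-case constructions with many labels, and we report no experiments. The factor $15/\beta$ in Theorem 4.1 is not claimed to be optimal.

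**Input-dependent sources.** If the sources depend measurably on $x$ and (b) holds for each $x$, Algorithm 1 applies with the sources evaluated at each point's input.

## B Proofs for Section 3

### B.1 Transferring a Single Test

For a candidate $k$ and a test $\psi$, define the error vector $e^W_k(\psi)\in[0,1]^K$. Its $k$-th entry is $W_k[1-\psi]$, and its $j$-th entry is $W_j[\psi]$ for $j\ne k$.

**Lemma B.1.** Let $c\ge1$, and suppose that $M^W_k(a)\le cM^V_k(a)$ for all $a\ge0$. For every test $\varphi$ for $V$, there is a test $\psi$ for $W$ with $e^W_k(\psi)\le c\,e^V_k(\varphi)$ entrywise. It can be chosen so that $\psi(z)$ is jointly measurable in $e^V_k(\varphi)$ and $z$.

*Proof.* Take $\bar W=K^{-1}\sum_yW_y$ as the dominating measure, so that the densities are bounded. The tests form a convex, weakly compact subset $\mathcal T$ of $L^2(\bar W)$, and $e^W_k$ is affine and weakly continuous. Hence $e^W_k(\mathcal T)+[0,\infty)^K$ is closed and convex.

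Put $v=e^V_k(\varphi)$. If $cv$ were outside this set, separation would give $\omega\ge0$ with
$$c\,\omega\cdot v<\min_{\psi}\omega\cdot e^W_k(\psi)=\int\min\Big(\omega_kW_k,\sum_{j\ne k}\omega_jW_j\Big)\le c\int\min\Big(\omega_kV_k,\sum_{j\ne k}\omega_jV_j\Big)\le c\,\omega\cdot v.$$
Here the middle inequality is the hypothesis, and it is trivial if $\omega_k=0$. This contradiction proves existence.

The feasible pairs $(v,\psi)$ form a closed subset of the compact metrizable space $[0,1]^K\times\mathcal T$. The Kuratowski–Ryll-Nardzewski theorem therefore gives a Borel selection $v\mapsto\psi$. Since $L^2(\bar W)$ is separable, the selection is Borel for the norm topology and has a jointly measurable version. ∎

### B.2 Proof of Theorem 3.1

**(b) implies (c).** Apply Lemma B.1 with $c=1$ to each $\varphi_k$ in Algorithm 1. Multiply the resulting test $\psi$ by $V_k[\varphi_k]/W_k[\psi]\le1$, with $0/0=0$. This gives the test $\psi_k$ of step 3.

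Condition on the inputs, the labels and the simulated $z_i'$. If the true test label is $y$, the emulator includes $k$ with probability $W_y[\psi_k]$, and $\mathcal C_V$ includes it with probability $V_y[\varphi_k]$. These agree when $k=y$, and the first is no larger otherwise. The simulated $z_i'$ have the same conditional law as true draws from $V$, so averaging over them proves (c).

**(c) implies (a).** Emulate the optimal predictor for $V$, with $n=0$.

**(a) implies (b).** For $\lambda\in(0,1)$, let $R_\lambda(P,W)$ be the minimum of $\mathbb P(Y\notin\mathcal C)+\lambda\mathbb E|\mathcal C|$. We may minimize label by label, or fix the error rate first. Thus
$$R_\lambda(P,W)=\mathbb E\sum_y\min(p_y,\lambda)=\inf_{0<\alpha<1}\big(\alpha+\lambda L_\alpha(P,W)\big).\tag{2}$$
Let $X$ be constant, let $Y\sim\pi$, and put $t=\lambda/(1-\lambda)$. Then $R_\lambda=\sum_i\int\min(\pi_iW_i,\lambda\,\pi W)$. Subtracting $\lambda\pi_iW_i$ from both arguments of the minimum gives
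$$R_\lambda=\lambda+(1-\lambda)T_W(\pi,t),\qquad T_W(\pi,t)=\sum_i\int\min\Big(\pi_iW_i,\ t\sum_{j\ne i}\pi_jW_j\Big).$$
By (a) and (2), $T_W(\pi,t)\le T_V(\pi,t)$ for all $t>0$. By homogeneity, $\pi$ need not be normalized.

Take $\pi_y=1$ and $\pi_j=a_j/t$ for $j\ne y$. The term $i=y$ equals $M_y(a)$, and the other terms sum to at most $|a|/t$. Letting $t\to\infty$ proves (b).

**(d) implies (b).** If $\lambda<\alpha_0/K$, then $R_\lambda(P,V)\le\lambda K<\alpha_0$. The infimum for $V$ in (2) can therefore be restricted to $\alpha\le\alpha_0$. So (d) gives $T_W(\pi,t)\le T_V(\pi,t)$ for all $\pi$ and all sufficiently small $t$.

This time make $y$ a rare label, by taking $\pi_y=t$ and $\pi_j=a_j>0$ for $j\ne y$. Then
$$\frac{T_W(\pi,t)}t=M^W_y(a)+\sum_{i\ne y}\int\min\Big(\frac{a_iW_i}t,\ tW_y+\sum_{j\ne i,y}a_jW_j\Big).$$
Every $W_i$ is positive $\bar W$-almost everywhere. By dominated convergence, the $i$-th integral tends to $\sum_{j\ne i,y}a_j$ as $t\to0$. The corresponding integral for $V$ is at most $t+\sum_{j\ne i,y}a_j$. Hence $M^W_y(a)\le M^V_y(a)$, and continuity extends this to all $a\ge0$.

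Finally, (a) trivially implies (d). ∎

### B.3 Proof of Corollary 3.2

Under degradation we can simulate $V$, so $W\succeq V$. Integrating (2) gives, as in [2],
$$\int_0^1R_\lambda(P,W)\,\frac{d\lambda}\lambda=1+H(Y|X,Z).$$
So $W\succeq V$ implies that $W$ is more capable.

We have $\|W_y-\sum_{j\ne y}a_jW_j\|_1=1+|a|-2M^W_y(a)$. For $K=2$, Theorem 2.1(3) therefore identifies (b) with degradation.

For $K=3$, every $b\in\mathbb R^3$ has at most one positive entry or at most one negative entry. So (b) gives $\|bW\|_1\ge\|bV\|_1$ for all $b$. Taking $b=p-tq$ shows that $(pV,qV)$ is a degradation of $(pW,qW)$. Data processing for $\chi^2$ and Theorem 2.1(1) show that $W$ is less noisy.

Section 7.1 with $m=2$ is a conformally ordered pair on four labels that is not ordered by the less noisy relation. In the other direction, it is classical that a binary erasure channel with erasure probability $\epsilon$ is less noisy than a binary symmetric channel with crossover probability $\delta<1/2$, but cannot be degraded to it, when $2\delta<\epsilon\le4\delta(1-\delta)$. Both examples extend to larger $K$ by duplicating a label, which affects neither (b) nor the criterion in Theorem 2.1(1). ∎

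## C Proofs for Section 4

### C.1 More Capable Bound

**Upper bound.** If $\beta K\le L$, the claim follows from $L_\beta\le K$. So assume $\beta K>L$. Put $\rho=\beta/L$, which is below one because $L\ge1-\alpha>1/2$.

Let $S$ be a random set that contains $Y$ and contains each other label independently with probability $\rho$. Given $Y$, it is independent of everything else. We may treat $(X,S)$ as the input of a new task, so
$$H(Y|X,S,Z)\le H(Y|X,S,Z').\tag{3}$$

We first bound the right side. Let $\mathcal C$ be the optimal predictor for $V$ at error rate $\alpha$ in the original task, and let $h_b$ be the binary entropy. Condition on the independent randomization of $\mathcal C$ and reveal whether $Y\in\mathcal C$, as in the proof of Fano's inequality. This gives
$$H(Y|X,S,Z')\le h_b(\alpha)+\mathbb E\log\big(1+|(\mathcal C\cap S)\setminus\{Y\}|\big)+\mathbb E\big[\mathbf 1\{Y\notin\mathcal C\}\log|S|\big].$$
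By Jensen's inequality, the second term is at most $\log(1+\rho L)\le\beta$. Since $|S|$ is independent of the event $Y\notin\mathcal C$, the third is at most $\alpha\log(1+\rho K)\le\alpha\log(2\beta K/L)$. Also $h_b(\alpha)\le\alpha\log(e/\alpha)$. With $c=\alpha/\beta$, the right side of (3) is therefore at most
$$h:=\beta+\alpha\log\frac{2eK}{cL}.$$

For the left side, sort the labels by decreasing $p_y=\mathbb P(Y=y|X,Z)$, breaking ties in a fixed order. Let $N$ be the rank of $Y$, and let $N_S$ be its rank within $S$. The probability of a given set $S$ is the same under every $y\in S$. Hence the posterior given $(X,S,Z)$ is proportional to $p_y\mathbf 1\{y\in S\}$. It gives $Y$ mass at most $1/N_S$, so $H(Y|X,S,Z)\ge\mathbb E\log N_S$.

Given $N$, we have $N_S\sim1+\mathrm{Bin}(N-1,\rho)$, and so
$$\mathbb E[1/N_S\mid N]=\frac{1-(1-\rho)^N}{\rho N}\le\frac1{\rho N}.$$
Jensen's inequality and $N_S\ge1$ give $\mathbb E[\log N_S|N]\ge\max(0,\log(\rho N))$. By (3) and Markov's inequality, $\mathbb P(N>e^{h/\beta}/\rho)\le\beta$.

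The labels of rank at most $e^{h/\beta}/\rho$ thus form a predictor with error at most $\beta$. Its size is at most
$$\frac{eL}\beta\Big(\frac{2eK}{cL}\Big)^c\le\frac{2e^2}\beta\,L\Big(\frac KL\Big)^c,$$
where we used $(e/c)^c\le e$ for $c\le1$. Finally, $2e^2<15$.

**Optimality of the exponent.** Take any rational $\theta\in(0,\alpha/\beta)$, and choose $\gamma\in(\beta,1)$ with $\gamma\theta\le\alpha$. Let $\mathcal Y=\{0,1\}^n$, with $\theta n$ an integer. The source $V$ erases the whole label with probability $\alpha$ and otherwise reveals it. The source $W$ erases a uniformly random set $T$ of $\theta n$ coordinates with probability $\gamma$ and otherwise reveals the label.

For any prior, the chain rule gives
$$H(Y|Z)=\gamma\,\mathbb E_TH(Y_T|Y_{T^c})\le\gamma\,\mathbb E_T\sum_{i\in T}H(Y_i|Y_{<i})=\gamma\theta H(Y)\le\alpha H(Y)=H(Y|Z').$$
So $W$ is more capable than $V$.

Under the uniform prior, $L_\alpha(P,V)=1-\alpha$. A predictor for $W$ with error at most $\beta$ must collect coverage at least $\gamma-\beta$ on the erasure event. On that event every posterior probability is at most $K^{-\theta}$. Hence $L_\beta(P,W)\ge(\gamma-\beta)K^\theta$. Letting $n\to\infty$ rules out every exponent below $\theta$. ∎

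### C.2 Less Noisy Bound

Put $s=(1-\alpha)(\beta-\alpha)/(1-\beta)$. The constant in Theorem 4.2 is $\beta/s$, and
$$\beta=\alpha+\frac{(1-\alpha)s}{1-\alpha+s}=\frac{\alpha(1-\alpha)+s}{1-\alpha+s}.\tag{4}$$

**Upper bound.** For nonzero vectors $u,v\ge0$, with the convention $0/0=0$,
$$\int\frac{(uW)(vW)}{uW+vW}=|u|-\frac{|u|^2}{|u+v|}\left(1+\chi^2\Big(\frac{uW}{|u|}\,\Big\|\,\frac{(u+v)W}{|u+v|}\Big)\right).\tag{5}$$
By Theorem 2.1(1), this quantity is no larger for $W$ than for $V$. Define
$$G_W(t)=\mathbb E\sum_y\frac{tp_y}{p_y+t}.$$
Given $X=x$, let $\pi$ be the law of $Y$. The conditional mean of the $y$-th term is (5) with $uW=\pi_yW_y$ and $v=t\pi$. Hence $G_W(t)\le G_V(t)$.

Let $p_y'$ be the posterior for $V$, and let $\varphi_y$ be the inclusion probabilities of its optimal predictor. Then $\mathbb E\sum_y\varphi_y=L$ and $\mathbb E\sum_y\varphi_yp_y'=1-\alpha$. The function $p\mapsto tp/(p+t)$ is concave and at most $p$. By Jensen's inequality,
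$$G_V(t)\le\mathbb E\sum_y(1-\varphi_y)p_y'+\mathbb E\sum_y\varphi_y\frac{tp_y'}{p_y'+t}\le\alpha+\frac{(1-\alpha)tL}{1-\alpha+tL}.$$
For $t=s/L$ the right side is $\beta$, by (4).

Now, using $W$, include each $y$ with probability $p_y/(p_y+t)$. This predictor has error $G_W(t)\le\beta$ and expected size $G_W(t)/t\le\beta L/s$.

**Emulation.** We have $\frac{ab}{a+b}\le\min(a,b)\le\frac{2ab}{a+b}$ for $a,b\ge0$. So (5) gives $M^W_y\le2M^V_y$. Use the tests of Lemma B.1 with $c=2$ in step 3 of Algorithm 1.

**Optimality, step 1: a pair of binary-input channels.** For two laws $A,B$ on a finite set, let $g_{A,B}(t)=\big(\sum AB/(A+tB)\big)^{-1}$. For a probability vector $(q_1,q_2)$ with positive entries,
$$q_1q_2\sum\frac{(A-B)^2}{q_1A+q_2B}=1-\frac1{q_1\,g_{A,B}(q_2/q_1)}.$$
The divergence $\chi^2(p_1A+p_2B\,\|\,q_1A+q_2B)$ is $(p_1-q_1)^2$ times the sum on the left. By Theorem 2.1(1), with boundary values of $q$ handled by continuity, $g_{A,B}\ge g_{A',B'}$ implies that $(A,B)$ is less noisy than $(A',B')$.

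Take $A'=(1-\alpha,\alpha)$ and $B'=(b,1-b)$, with $b>0$ small. Direct calculation gives
$$g(t):=g_{A',B'}(t)=1+t+\frac{t(1-\alpha-b)^2}{\alpha(1-\alpha)+tb(1-b)}.$$
This function is concave, with $g(0)=1$ and $g'\ge1$. Its tangent $u+vt$ at $t=s/b$ therefore has $u,v\ge1$. Put
$$A=(1-1/v,\ 1/v,\ 0),\qquad B=(0,\ 1/u,\ 1-1/u).$$
Then $g_{A,B}(t)=u+vt\ge g(t)$, so $(A,B)$ is less noisy than $(A',B')$. Looking at the middle output shows that
$$A[\psi]\ge1-\beta\quad\Longrightarrow\quad B[\psi]\ge(1-\beta v)/u.\tag{6}$$

As $b\to0$, the function $\sigma\mapsto b\,g(\sigma/b)$ converges, together with its derivative, to
$$f(\sigma)=\frac{\sigma(1-\alpha+\sigma)}{\alpha(1-\alpha)+\sigma}.$$
Hence $v\to f'(s)$ and $bu\to f(s)-sf'(s)$. The last limit is positive because $f$ is strictly concave and $f(0)=0$. By (4), $f(s)=s/\beta$. Therefore
$$\frac{1-\beta v}{bu}\longrightarrow\frac{1-\beta f'(s)}{s/\beta-sf'(s)}=\frac\beta s.\tag{7}$$

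**Optimality, step 2: passing to $K$ labels.** Fix $\eta\in(0,1)$ and let $B_\eta=(1-\eta)B+\eta A$. Under label $y$, the source $W$ outputs $K$ independent coordinates. Coordinate $y$ has law $A$ and the others have law $B_\eta$. Define $V$ from $(A',B')$ in the same way. These sources apply the same random encoding of $y$, followed by the $K$-fold extensions of the two binary-input channels. By Theorem 2.1(2), $W$ is less noisy than $V$.

Use the uniform prior. For $V$, include the labels whose coordinate shows the first output symbol. This gives $L_\alpha(P,V)\le1+K(b+\eta)$.

For $W$, let $\Gamma=B_\eta^{\otimes K}$. The density of $Z$ with respect to $\Gamma$ is an average of $K$ variables that, under $\Gamma$, are independent, have mean one and are bounded by $1/\eta$. So the total variation distance $\tau_K$ between the law of $Z$ and $\Gamma$ tends to zero.

Given a predictor with inclusion probabilities $\psi_y$, define a test on one coordinate by
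$$\psi(z)=\frac1K\sum_y\mathbb E_\Gamma[\psi_y\mid Z_y=z].$$
The predictor has coverage $A[\psi]$ and expected size at least $K(B_\eta[\psi]-\tau_K)$. By (6),
$$\liminf_{K\to\infty}\frac{L_\beta(P,W)}{L_\alpha(P,V)}\ge\frac{(1-\eta)(1-\beta v)}{u(b+\eta)}.$$
Let $\eta\to0$ and then $b\to0$, and apply (7). ∎

## D Proofs for Section 5

### D.1 Interpolation

Expanding squares shows that, whenever $\sum_jb_j=0$,
$$\Big\|\sum_jb_j\mu_j\Big\|^2-\Big\|\sum_jb_j\nu_j\Big\|^2=-\frac12\sum_{j,k}D_{jk}b_jb_k.\tag{8}$$
The next lemma is the Slepian–Kahane formula in a form suited to likelihoods.

**Lemma D.1.** Let $F:(0,\infty)^K\to\mathbb R$ be $C^2$ and homogeneous of degree one. Suppose that $F$ and its first two derivatives are bounded by a polynomial in the $w_j$ and $1/w_j$. Put $I_F(W)=\int F(W_1(z),\dots,W_K(z))\,dz$. There are positive random vectors $r^t$ such that
$$I_F(W)-I_F(V)=-\frac14\int_0^1\mathbb E\sum_{j,k}D_{jk}\,r^t_jr^t_k\,\partial_{jk}F(r^t)\,dt.$$

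*Proof.* Let $\Sigma^1$ and $\Sigma^0$ be the Gram matrices of $\mu$ and $\nu$. Put $\Delta=\Sigma^1-\Sigma^0$ and $\Sigma^t=\Sigma^0+t\Delta$. Let $(\log r^t_j)_j$ be Gaussian, with covariance $\Sigma^t$ and means $-\Sigma^t_{jj}/2$. Dividing the arguments of $F$ by the standard Gaussian density shows that $I_F(W)=\mathbb EF(r^1)$ and $I_F(V)=\mathbb EF(r^0)$.

Set $f(x)=F(e^{x_1},\dots,e^{x_K})$. Gaussian integration by parts gives
$$\frac d{dt}\mathbb EF(r^t)=\frac12\sum_{j,k}\Delta_{jk}\mathbb E\,\partial_{jk}f-\frac12\sum_j\Delta_{jj}\mathbb E\,\partial_jf=\frac12\sum_{j,k}\Delta_{jk}\mathbb E\big[r^t_jr^t_k\,\partial_{jk}F(r^t)\big].$$
Substitute $\Delta_{jk}=(\Delta_{jj}+\Delta_{kk}-D_{jk})/2$. The terms containing $\Delta_{jj}$ and $\Delta_{kk}$ vanish, because homogeneity gives $\sum_kw_k\partial_{jk}F(w)=0$. ∎

### D.2 Gaussian Criterion

We show that (1) is equivalent to Theorem 3.1(b).

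**Sufficiency.** Fix $y$ and a nonzero $a\ge0$. Put
$$S=\sum_{j\ne y}\frac{a_jw_j}{w_y},\qquad h(x)=\epsilon\log\big(1+e^{(1-x)/\epsilon}\big),\qquad F(w)=w_y\,h(S).$$
Differentiation gives
$$w_jw_k\,\partial_{jk}F=w_y\,h''(S)\,b_jb_k,\qquad\text{where } b_y=-S\text{ and } b_j=a_jw_j/w_y\text{ for }j\ne y.$$
The vector $b$ sums to zero and has exactly one negative entry. By (1) and (8), $\sum_{j,k}D_{jk}b_jb_k\le0$. Since $h''\ge0$, Lemma D.1 gives $I_F(W)\ge I_F(V)$. As $\epsilon\to0$, $h(x)$ tends uniformly to $(1-x)_+$, so $I_F$ tends to $1-M_y(a)$. This proves (b).

**Necessity.** Let $r^W=(W_j(Z)/W_y(Z))_{j\ne y}$ with $Z\sim W_y$, and define $r^V$ likewise. After rescaling $a$, condition (b) says that
$$\mathbb E(u-a\cdot r^W)_+\ge\mathbb E(u-a\cdot r^V)_+\qquad\text{for all }u>0,\ a\ge0.$$
Integrating against $e^{-u}du$ gives $\mathbb Ee^{-a\cdot r^W}\ge\mathbb Ee^{-a\cdot r^V}$.

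Let $\tau>0$, and let $q$ be a probability vector with $q_y=0$ and all other entries positive. Integrating against $\prod_{j\ne y}a_j^{\tau q_j-1}da_j$ and cancelling the Gamma factors gives
$$\mathbb E\prod_{j\ne y}(r^W_j)^{-\tau q_j}\ge\mathbb E\prod_{j\ne y}(r^V_j)^{-\tau q_j}.$$
The logarithm of the left side is
$$\frac{\tau^2}2\Big\|\mu_y-\sum_jq_j\mu_j\Big\|^2+\frac\tau2\sum_jq_j\|\mu_j-\mu_y\|^2,$$
and the same formula with $\nu$ holds on the right. Letting $\tau\to\infty$ proves (1) for this $q$. Zero entries follow by continuity. Putting mass $q_y$ on $y$ multiplies both sides of (1) by $1-q_y$, so (1) holds for all $q$. ∎

### D.3 Gaussian Bound

Write $\delta=\beta-\alpha$ and $L=L_\alpha(P,V)$.

**Upper bound.** Let $A_k(W)$ be the best coverage achievable with at most $k$ labels. We first show that $A_k(W)\ge A_k(V)$. By conditioning on $X$, it is enough to treat a fixed prior $\pi$. Then $A_k=I_T$, where $T(w)$ is the sum of the $k$ largest values among the $\pi_jw_j$. Equivalently,
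$$T(w)=\int_0^\infty\min\big(k,\ \#\{j:\pi_jw_j>x\}\big)\,dx.$$
A concave function of cardinality is submodular, so $T$ is submodular.

Let $F(w)=\mathbb E\,T(w_1\xi_1,\dots,w_K\xi_K)$, with the $\log\xi_j$ independent $N(0,\epsilon^2)$. This is a Gaussian convolution in logarithmic coordinates, so $F$ satisfies the hypotheses of Lemma D.1. It is also submodular, so $\partial_{ij}F\le0$ for $i\ne j$. Since $D\ge0$ has zero diagonal, $I_F(W)\ge I_F(V)$. Let $\epsilon\to0$, using $|F(w)-T(w)|\le|w|\,\mathbb E|\xi_1-1|$.

Now take the optimal predictor $\mathcal C$ for $V$. Whenever $|\mathcal C|>k$, keep $k$ of its labels at random. This shows that
$$A_k(W)\ge A_k(V)\ge1-\alpha-\mathbb E\big[(1-k/|\mathcal C|)_+;\ \mathcal C\ne\emptyset\big].$$
The right side is affine in $k$ between consecutive integers. By randomizing between two list sizes, $W$ therefore attains this coverage with expected size at most $k$, for every real $k>0$. Since $(1-k/x)_+\le x/(4k)$, the coverage is at least $1-\alpha-L/(4k)$. Take $k=L/(4\delta)$.

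**Optimality.** Fix $0<\eta<\min(\alpha,\delta)$, and choose $d$ with $\mathbb P(N(0,1)>d/2)\le\eta$. Let $e_y$ be orthonormal vectors. Use three groups of labels, with the prior uniform inside each group.

| Group | Number of labels | Total mass | $\nu_y$ | $\mu_y$ |
|---|---|---|---|---|
| common | $n$ | $1-\alpha-2\delta+\eta$ | $d$ | $d\,e_y$ |
| rare | $n^2$ | $2\delta$ | $0$ | $0$ |
| very rare | $n^3$ | $\alpha-\eta$ | $d$ | $d\,e_y$ |

The masses are positive because $\alpha+2\delta=2\beta-\alpha<1$, and all $D_{jk}\ge0$.

With $V$, always output the common labels, and add the rare ones when $Z'\le d/2$. The error is at most $\alpha$, so
$$L_\alpha(P,V)\le n+(2\delta+\eta)n^2.$$

With $W$, let $\Gamma=N(0,I)$, which is the law of $Z$ under every rare label. For the labels in the other two groups, the ratios $W_y/\Gamma$ are independent under $\Gamma$, with mean one and second moment $e^{d^2}$. Each such label has prior mass at most $1/n$. The law of $Z$ thus has $\chi^2$-divergence at most $e^{d^2}/n$ from $\Gamma$, and their total variation distance $\tau_n$ tends to zero.

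Consider a predictor for $W$ with inclusion probabilities $\psi_y$, error at most $\beta$ and expected size $\ell\le n^2$. Over a group of $m$ labels, the average of $\Gamma[\psi_y]$ is at most $\ell/m+\tau_n$. The rare labels therefore contribute coverage at most $2\delta(\ell/n^2+\tau_n)$. By Cauchy–Schwarz, $W_y[\psi_y]\le(e^{d^2}\Gamma[\psi_y])^{1/2}$, so the very rare labels contribute at most $e^{d^2/2}(1/n+\tau_n)^{1/2}=o(1)$. Adding the mass of the common labels gives
$$1-\alpha-\delta\le1-\alpha-2\delta+\eta+2\delta\,\frac\ell{n^2}+o(1).$$
Hence $\ell/n^2\ge(\delta-\eta)/(2\delta)-o(1)$, and this also holds trivially when $\ell>n^2$. It follows that
$$\liminf_{n\to\infty}\frac{L_\beta(P,W)}{L_\alpha(P,V)}\ge\frac{\delta-\eta}{2\delta(2\delta+\eta)},$$
which tends to $1/(4\delta)$ as $\eta\to0$. Since $L_\alpha(P,W)\ge L_\beta(P,W)$, letting $\beta\downarrow\alpha$ proves the last claim. ∎

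### D.4 Proof of Corollary 5.3

Deciding whether a graph $G$ has independence number at most $k$, for $k\ge1$, is coNP-hard. The Motzkin–Straus theorem [22] states that the minimum of $x^\top(I+A_G)x$ over probability vectors $x$ is the reciprocal of the independence number, where $A_G$ is the adjacency matrix.

Replace each vertex by three mutually nonadjacent copies, and join copies of adjacent vertices. Let $A$ be the resulting $n\times n$ adjacency matrix, and put
$$Q=3I+A-\frac1k\mathbf 1\mathbf 1^\top.$$
For fixed totals on the triples, $x^\top Qx$ is smallest when each total is split evenly. By Motzkin–Straus, $x^\top Qx\ge0$ for all $x\ge0$ exactly when the independence number of $G$ is at most $k$.

Use labels $0,\dots,n$, with $\mu_0=\nu_0=0$. Give the remaining means the Gram matrix $2nI+Q$ for $\mu$ and $2nI$ for $\nu$. Both matrices are positive definite. At $y=0$, condition (1) says precisely that $x^\top Qx\ge0$ for all $x\ge0$.

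At $y\ne0$ we may assume $q_y=0$. Condition (1) then reads $x^\top Qx\ge0$ for $x=e_y-(q_1,\dots,q_n)$, where $e_y$ is the $y$-th coordinate vector. This always holds, because $3\|x\|^2\ge3$, $x^\top Ax\ge-2$ and $(\mathbf 1^\top x)^2\le1$. So $W\succeq V$ if and only if $G$ has independence number at most $k$. ∎
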